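# Truthful Recommendations with Sponsored Items: Tight Bounds for Submodular Objectives and Multi-Product Advertisers

Claude

*Autonomous unpublished manuscript*

## Abstract

A platform that selects its sponsored and organic items together can favor products that serve advertisers and users at once. We ask how much of this benefit survives when advertisers must bid truthfully. The user's objective is a public monotone submodular function, and each advertiser has private additive values for several products. A simple truthful mechanism reserves a fraction $t$ of the list without reading the bids and auctions the rest. It obtains nearly a $1-e^{-t}$ fraction of the best user value and a $1-t$ fraction of the best advertiser value. We prove that no truthful-in-expectation mechanism with polynomially many value queries has a better worst-case trade-off. This holds whenever attention is sufficiently spread over the list, which includes equal and reciprocal-rank attention. For these curves the optimal truthful welfare ratio is $0.4328\ldots$, whereas $1-1/e$ is attainable without incentives. Assuming indistinguishability obfuscation and one-way permutations, the bound also holds for polynomial-time mechanisms that receive the objective as a circuit.

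## Introduction

Recommendation lists serve two parties. Users want relevant, diverse and calibrated results, and these goals are commonly expressed by submodular functions. Advertisers want attention for their products. Yuan et al. (2025) brought the two together. They gave a $1/(2+\epsilon)$-approximation for calibrated lists that must contain a given set of sponsored items, using only the monotonicity and submodularity of their set function. Their sponsored set is the result of an earlier auction, and they left open the joint selection of sponsored and organic items.

Without incentives, joint selection is again submodular maximization and has a $(1-1/e)$-approximation. However, an algorithm that selects sponsors is an auction, and its input consists of bids. This leads to our question: *"Can an efficient truthful platform do better than dividing the list between an auction and a recommender?"*

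One might expect that it can. The private values are additive, so they are easy to elicit and to optimize, and the difficult part of the objective is public. We show that for general submodular objectives the worst-case answer is no. Our contributions are as follows.

1. We give a truthful mechanism that reserves a fraction $t$ of the list. For every attention curve it obtains fractions $1-e^{-t}-\epsilon$ and $1-t$ of the best user and advertiser values (Theorem 1).

2. Our main result is that this entire trade-off is optimal (Theorem 2). Suppose advertisers may own $d$ products each, $d$ is at least a large constant times the logarithm of the list length, and the first $d$ positions receive a small enough share of attention. Then any fixed improvement requires $e^{\Omega(d)}$ queries, even from a randomized and approximately truthful mechanism. For equal or reciprocal-rank attention, the optimal truthful ratio is therefore $0.4328\ldots$.

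3. Assuming indistinguishability obfuscation and one-way permutations, and with $d$ a fixed power of the list length, no polynomial-time mechanism improves the trade-off even when the objective is given as a circuit (Theorem 3).

The lower bounds concern general submodular objectives. They do not apply to the Hellinger objective of Yuan et al. For that objective, with bounded values and enough organic items, known convex rounding techniques give a nearly truthful mechanism with ratio $1-1/e$ up to a small additive error (Proposition 1). Such a guarantee must use more than submodularity.

## Related Works

**Submodular Recommendation and Sponsored Items.** Steck (2018) introduced calibration. Kleinberg, Ryu, and Tardos (2023) obtained ratio $1-1/e$ under decaying attention, and Asadpour et al. (2020) obtained it for a related ranking problem. Li et al. (2020) and An et al. (2025) design auctions that merge ads with organic items to balance revenue against other platform goals. Deng et al. (2024) turn submodular algorithms into truthful procurement auctions without loss when each seller has one item. Our results show that lossless conversion is impossible in our setting, where bidders own many items.

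**Hardness of Truthfulness.** Separations between efficient algorithms and efficient truthful mechanisms are known when the *private valuations* are submodular (Papadimitriou, Schapira, and Singer 2008; Dobzinski 2011; Dughmi and Vondrák 2011). Those proofs let a bidder misreport one submodular function as another. Here the submodular function is public, and truthfulness imposes no relation between different functions. Gergatsouli, Lucier, and Tzamos (2019) rule out black-box reductions for one additive bidder, following Chawla, Immorlica, and Lucier (2012). Their mechanism sees a hidden feasibility constraint only through a given algorithm. Our constraint is explicit, our mechanisms are unrestricted, and our bound is matched.

**Techniques.** We borrow planted sets from Nemhauser and Wolsey (1978), repeated amplification of a constant gap from Dughmi and Vondrák (2011), and the chaining of indistinguishable inputs from the black-box lower bounds above. Dobzinski and Vondrák (2012) used list decoding to remove oracles. We combine that idea with obfuscation and the code-offset construction of Juels and Wattenberg (1999). Proposition 1 adapts Dughmi, Roughgarden, and Yan (2011) and Dughmi et al. (2011).

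## Preliminaries and Problem Statement

We write $[k]=\{1,\dots,k\}$ and $t_+=\max(t,0)$. The indicator vector of a set $X$ is $\mathbf 1_X$.

### Preliminary: Lists and Objectives

There is a set $\mathcal I$ of $n\ge k$ items. A list $\pi$ places distinct items $\pi_1,\dots,\pi_k$ in $k$ positions. The *attention curve* $w_1\ge\dots\ge w_k\ge0$ sums to one. We identify $\pi$ with its set of pairs $(\pi_j,j)$.

An *objective* is a monotone submodular function $f$ on subsets of $\mathcal I\times[k]$, with $f(\emptyset)=0$, for which earlier positions are better. That is, $f(U)\le f(U')$ whenever each $(i,j)\in U$ has some $(i,j')\in U'$ with $j'\le j$. The example of Yuan et al. (2025) is

$$f(U)=(1-\lambda)\sum_{i\text{ occurs in }U}s_i+\lambda\sum_{g\in\mathcal G}\sqrt{p(g)\sum_i w(U,i)\,q_i(g)}.\tag{1}$$

Here $\lambda\in[0,1]$, the $s_i\ge0$ are quality scores, and $p$ and $q_i$ are distributions over classes $\mathcal G$. The weight $w(U,i)$ is the largest $w_j$ with $(i,j)\in U$, or zero if there is none.

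### Problem Formulation

Advertisers own disjoint public sets $P_a\subseteq\mathcal I$. Advertiser $a$ has a private value $b_i\ge0$ per unit of attention for each $i\in P_a$. Unowned items have $b_i=0$. Let

$$v_a(U)=\sum_{i\in P_a}b_i\,w(U,i),\qquad v=\sum_a v_a.$$

A mechanism receives bids, queries values of $f$, and returns a random list and payments. It is *$\delta$-truthful* if, for every objective and all bids of the others, no advertiser can raise its expected value minus payment by more than $\delta$ by misreporting. The case $\delta=0$ is truthfulness in expectation. A mechanism is *universally truthful* if it is truthful for every outcome of its coins.

**P.0** Find a truthful mechanism whose output $\pi$ satisfies, on every instance and for every list $\pi^*$,

$$\mathbb E[f(\pi)+v(\pi)]\ \ge\ \alpha f(\pi^*)+\beta\,v(\pi^*).\tag{2}$$

We call (2) the *guarantee $(\alpha,\beta)$*. The guarantee $(\alpha,\alpha)$ is *ratio $\alpha$*.

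Let $F(y)$ be the expected value of $f$ when each pair $(i,j)$ is present independently with probability $y_{ij}$. We use two standard facts.

- **Continuous greedy** (Calinescu et al. 2011; Feldman, Naor, and Schwartz 2011). For $t\in[0,1]$ and $\epsilon>0$, a polynomial-time algorithm finds $y\ge0$ with $\sum_i y_{ij}\le t$ for all $j$ and $\mathbb E F(y)\ge(1-e^{-t}-\epsilon)\max_\pi f(\pi)$.
- **Rounding by position.** Let each position $j$ independently draw at most one item, choosing $i$ with probability $y_{ij}$. The resulting set $R$ of pairs has $\mathbb E f(R)\ge F(y)$. This follows by applying $f(U\cup B)\le f(U)+\sum_{u\in B}(f(U\cup\{u\})-f(U))$ to one position at a time.

A set with at most one pair per position can be *completed* to a list: put each of its items in its earliest position and fill the vacancies. This decreases neither $f$ nor $v$.

**Remark.** Since $f+v$ is an objective, these facts give ratio $1-1/e-\epsilon$ without incentives. Suppose further that attention is equal, $f$ ignores positions, and each advertiser owns one product. Then the ordinary greedy algorithm has ratio $1-1/e$ and is truthful with threshold payments, because a winner who raises its bid still wins.

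## A Mechanism with a Fixed Ad Load

**Algorithm 1: Reserve, Then Auction** (parameter $t\in[0,1]$)

*Phase 1: Reservation*

1. Run continuous greedy on $f$ with parameter $t$.
2. Round by position to obtain $R$.

*Phase 2: Auction*

3. Let $\Pi(R)$ be the set of lists that show $i$ at or before position $j$ for every $(i,j)\in R$.
4. Return a list in $\Pi(R)$ of maximum reported value, and charge VCG payments over $\Pi(R)$.

Step 4 is a maximum weight perfect matching between the items and $k$ real and $n-k$ dummy positions. A reserved item is adjacent only to its permitted positions.

### Performance Analysis

**Theorem 1.** *For every attention curve, Algorithm 1 runs in polynomial time, is universally truthful, and satisfies*

$$\mathbb E f(\pi)\ge(1-e^{-t}-\epsilon)\max_{\pi^*}f(\pi^*),\qquad \mathbb E v(\pi)\ge(1-t)\max_{\pi^*}v(\pi^*).$$

*Proof:* The range $\Pi(R)$ is nonempty and independent of the bids, so VCG is truthful for each $R$. Every list in it has $f(\pi)\ge f(R)$, which gives the first bound.

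Fix $\pi^*$. Add to $R$ the pair $(\pi^*_j,j)$ for each unreserved position $j$, and complete the result. This list lies in $\Pi(R)$. Each position is unreserved with probability at least $1-t$, which gives the second bound. □

## A Matching Lower Bound

**Theorem 2.** *Let $\alpha,\beta\in[0,1]$ satisfy $\alpha>1-e^{-(1-\beta)}$. There is $c>0$ with the following property. Take any attention curve and any integer $d$ with*

$$(\ln k)/c\le d\le k\qquad\text{and}\qquad w_1+\dots+w_d\le c.$$

*There is a catalog of $O(k)$ items, with at most $d$ products per advertiser, on which no $(c/k^2)$-truthful mechanism making at most $e^{cd}$ queries has guarantee $(\alpha,\beta)$. The constants depend only on $\alpha$ and $\beta$.*

For $w_j=1/k$ or $w_j\propto1/j$, the choice $d=\lceil k^{c/2}\rceil$ meets the hypotheses for large $k$. Theorems 1 and 2 thus give the following.

**Corollary 1.** *Consider equal or reciprocal-rank attention, over all list lengths. The supremum of the ratios achieved by truthful-in-expectation mechanisms with polynomially many queries is $1-t_0=0.4328\ldots$, where $t_0=e^{-t_0}$.*

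Here is the idea. An advertiser bids on a set $X$ that is nearly useless to the user. It bids slightly less on a set $A$ that is excellent for the user. Showing $A$ would satisfy both parties, and we prove that a truthful mechanism rarely does so.

To this end we build a long chain of random objectives. In each one we raise the advertiser's values, which cannot lower its utility. The high values in one objective are indistinguishable from the low values in the next, so the increases add up along the chain. The chain meets a useless set and an excellent set many times. Whenever the mechanism shows the excellent set, the utility rises by a fixed amount. Limited attention prevents this from happening often.

### Phase 1: Building Blocks

At $\rho=e^{-(1-\beta)}$ we have $\alpha+\beta\rho-1-\rho\ln\rho=\alpha-(1-\rho)>0$. We can therefore fix rationals $\rho\in(0,1]$ and $\epsilon\in(0,1/5)$ with

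$$\alpha+\beta\rho>1+\rho\ln\rho+14\epsilon.\tag{3}$$

We first work with the $d$ products $P$ of one advertiser. A constant integer $D$ is chosen below. We assume $d=Dh$ for an integer $h$, since rounding $d$ down to a multiple of $D$ only changes $c$ by a factor of two. Write $\|S\|=|S|/h$.

Call $H:2^P\to\mathbb R_{\ge0}$ a *score* if $H(\emptyset)=0$ and $1-e^{-H}$ is monotone submodular. Choose an integer $M$ so large that

$$\Theta(t)=1-(1-t/M)_+^{M+1}$$

is within $\epsilon$ of $1-e^{-t}$ for all $t\ge0$. Note that $\Theta(t)=1$ for $t\ge M$. Define also

$$\chi(z)=\begin{cases}z,&0\le z\le\epsilon,\\ \epsilon+\sum_{l=1}^{L}(\min(z,1)-\epsilon)^l/l,&z\ge\epsilon.\end{cases}$$

As $L$ grows, $\chi(1)$ tends to $\epsilon+\ln(1/\epsilon)$. Fix $L$ with $\chi(1)\ge\ln(1/\epsilon)$. The slope of $\chi$ is at most $L$, so $\chi(z)\le Lz$.

The next two lemmas are proved in the appendix.

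**Lemma 1.** *Monotone submodular functions that vanish on $\emptyset$ are scores, and so is $S\mapsto\chi(\|S\cap A\|)$. Scores are closed under addition and under taking the minimum with a positive constant. If $H$ is a score, then $\Theta\circ H$ is monotone submodular.*

For a positive random variable $C$ with finite support, put $\psi_C(x)=\mathbb E\min(x,C)$. Let $\tau=1/25$, and let $Z$ be uniform on $\{14/25,\,38/25\}$. Then

$$\mathbb E\sqrt Z=(\sqrt{14}+\sqrt{38})/10<1.\tag{4}$$

**Lemma 2.** *There is a Lipschitz, piecewise polynomial function $\Psi$ on $\mathbb R_{\ge0}^2$ with rational coefficients and breakpoints such that:*

1. *its right partial derivatives are nonnegative and nonincreasing in both variables;*
2. *$\Psi(x,y)=\min(x,1)+y$ if $y\le\tau$;*
3. *$\Psi(x,y)=\psi_Z(x+y)$ if $x\le\tau$ or $y\ge2$.*

For $X\subseteq P$, define the *view*

$$V_{C,X}(S)=\psi_C(\|S\cap X\|)+\|S\setminus X\|.$$

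A *bridge* connects $V_{C,X}$ to a view $V_{C',X'}$ on a larger set. Write $X'$ as a disjoint union $X\cup A\cup B$, and put

$$x=\|S\cap X\|,\qquad z=\|S\cap A\|,\qquad y=\|S\cap B\|.$$

We use two kinds of bridges.

- A **splitting bridge** has $A=\emptyset$ and $C'=CZ$, with $Z$ independent of $C$. Its score is
$$H(S)=\mathbb E\big[C\,\Psi(x/C,y/C)\big]+\|S\setminus X'\|.$$
- A **testing bridge** has $C'$ equal to the constant $T=\mathbb E C+\chi(1)$. Its score is
$$H(S)=\min\{T,\ \psi_C(x)+\chi(z)+y\}+\|S\setminus X'\|.$$

Views and bridges are scores by Lemmas 1 and 2.

**Lemma 3.** *For each bridge there are $\kappa,K>0$, depending only on $C$, $\chi$ and $\epsilon$, such that:*

1. *$H(S)=V_{C,X}(S)$ if $y+z\le\kappa$;*
2. *$H(S)=V_{C',X'}(S)$ if $x+z\le\kappa$ or $y\ge K$.*

*Proof:* For a splitting bridge, apply Lemma 2 with $\kappa=\tau\min C$ and $K=2\max C$.

For a testing bridge, take $\kappa=\min(\epsilon,\min C)$ and $K=T$. If $y+z\le\kappa$, then $\chi(z)=z$ and $\psi_C(x)+z+y\le T$, which proves (1). If $x+z\le\kappa$, then $\psi_C(x)=x$ and $\chi(z)=z$, so the minimum in $H$ equals $\min(T,x+y+z)$. The same equality holds if $y\ge T$. This proves (2). □

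### Phase 2: A Chain of Indistinguishable Objectives

Let $W=\lceil4L/\epsilon^2\rceil$. Starting from the constant $C_0=1$, perform $W^2$ *rounds*. In each round, apply splitting bridges until the current variable has $\mathbb E\sqrt C\le\epsilon$, and then apply one testing bridge. Each round is finite by (4).

This produces variables $C_0,\dots,C_J$, where bridge $j$ leads from $C_j$ to $C_{j+1}$. Since $\min(x,C)\le\sqrt{xC}$, each testing bridge $j$ has

$$\psi_{C_j}(x)\le\epsilon(1+x).\tag{5}$$

Choose rationals $\kappa$ and $K\ge M$ for which Lemma 3 holds for all $J$ bridges. Choose a prime $\nu\ge2+2K/\kappa$, and set

$$\mu_0=1,\qquad\mu_{j+1}=\nu(\mu_j+2),\qquad D=\nu\mu_J,\qquad\gamma=\frac{\kappa}{2D},\qquad\eta=\frac{\rho}{4J}.$$

All these constants depend only on $\alpha$ and $\beta$. The constant $c$ is taken sufficiently small in terms of them.

We draw the sets of bridge $j$ by placing the products independently. A product lies in $X$ with probability $\mu_j/D$ and in $X'$ with probability $\mu_{j+1}/D$. For a testing bridge it lies in $A$ with probability $2/D$. Define the monotone submodular functions

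$$g=\Theta\circ H,\qquad g^-=\Theta\circ V_{C_j,X},\qquad g^+=\Theta\circ V_{C_{j+1},X'}.$$

The pair $(X',g^+)$ of bridge $j$ has the same distribution as the pair $(X,g^-)$ of bridge $j+1$.

For $Y\subseteq Q\subseteq P$, call $S$ *typical* if $|S\cap Y|\le|S\cap Q|/\nu+\gamma d$.

**Lemma 4.** *Let $(X^\circ,g^\circ)$ be either $(X,g^-)$ or $(X',g^+)$. The bridge can be drawn in two stages. The first stage fixes $X^\circ$, $g^\circ$ and a set $Q$. The second draws $Y\subseteq Q$ by including each element independently with probability $1/\nu$. For every outcome, $g(S)=g^\circ(S)$ for all typical $S$.*

*Proof:* A typical set has $\|S\cap Q\|\ge\nu(\|S\cap Y\|-\kappa/2)$. Hence it satisfies

$$\|S\cap Y\|\le\kappa\qquad\text{or}\qquad\|S\cap(Q\setminus Y)\|\ge(\nu/2-1)\kappa\ge K.\tag{6}$$

Suppose $X^\circ=X$, and take $Q=P\setminus X$. Given $X$, each product of $Q$ lies in $A\cup B$ independently, with probability at most $\mu_{j+1}/D\le1/\nu$. In the first stage, give each product of $Q$ a tentative label $A$, $B$ or neither, with the probabilities of $A$ and $B$ multiplied by $\nu$. Let the labels take effect only on $Y$. This gives the correct distribution, with $A\cup B\subseteq Y$. In the first case of (6), Lemma 3(1) applies. In the second, both scores are at least $\|S\setminus X'\|\ge M$, so both functions equal one.

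Suppose $X^\circ=X'$, and take $Q=X'$. Given $X'$, each of its products lies in $X\cup A$ independently, with probability at most $(\mu_j+2)/\mu_{j+1}=1/\nu$. The same device gives $X\cup A\subseteq Y$. The two cases of (6) imply the two cases of Lemma 3(2). □

### Phase 3: The Hard Instance

The catalog has $m=\lfloor k/h\rfloor$ advertisers with $d$ products each, and $k$ worthless unowned items. Thus $n\le(D+1)k$.

Associate advertiser $a$ with the block of positions $(a-1)h+1,\dots,ah$, and put $\omega_a=h\,w_{ah}$. Then $\omega_a$ is at most the attention of block $a$. It is at least the attention of the next block, which may be incomplete. Call $a$ *active* if $\omega_a\ge\epsilon/k$. The first block has attention at most $c\le\epsilon$, so

$$1-2\epsilon\le\sum_{a\text{ active}}\omega_a\le1.\tag{7}$$

Inactive advertisers have zero values. For each active advertiser independently, choose a uniformly random round and draw its testing bridge on $P_a$. Let $g_a$ be the resulting function, and give the advertiser the values

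$$b^*=\rho\,\mathbf 1_X+(1-\epsilon)\rho\,\mathbf 1_A.$$

Let $S_a(U)$ be the set of products of $a$ that occur in $U$ at or before position $ah$. Then

$$f(U)=\sum_{a\text{ active}}\omega_a\,g_a(S_a(U))\tag{8}$$

is an objective.

### Performance Analysis

Suppose that a mechanism contradicts Theorem 2, and put $\delta=c/k^2$. Fix an active advertiser $a$, and write $P=P_a$ and $S=S_a(\pi)$.

Define the *exposure* of product $i$ as $\varphi_i=w(\pi,i)/\omega_a$, and let $\varphi(E)=\sum_{i\in E}\varphi_i$. Each product of $S$ has exposure at least $1/h$. Thus, with $\Lambda=k/\epsilon$,

$$\|S\cap E\|\le\varphi(E)\le\Lambda\qquad\text{for all }E\subseteq P.\tag{9}$$

Draw the other advertisers as in the hard instance, but let $a$ have any monotone submodular function $g$ with $g(\emptyset)=0$ and any bids $b\in[0,1]^P$. Let $\varphi_g(b)$ be its expected exposure vector, over the other advertisers and the mechanism's coins. With $N=\lceil2\Lambda/\eta\rceil$, define

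$$\Phi_g(b)=\frac1N\sum_{l=1}^N\big\langle b,\ \varphi_g(lb/N)\big\rangle.$$

This quantity tracks the advertiser's utility without referring to payments.

**Lemma 5.** *For all $g,b,b'$,*

$$\Phi_g(b')\ge\Phi_g(b)+\langle b'-b,\varphi_g(b)\rangle-\eta.$$

*Proof:* Let $u(b)$ be the expected utility of truthful bidding, divided by $\omega_a$. An advertiser with values $b'$ may report $b$, so

$$u(b')\ge u(b)+\langle b'-b,\varphi_g(b)\rangle-\delta\Lambda.\tag{10}$$

Apply (10) in both directions to consecutive points $(l-1)b/N$ and $lb/N$, and sum over $l$. This gives

$$\Phi_g(b)-\Lambda/N-N\delta\Lambda\le u(b)-u(0)\le\Phi_g(b)+N\delta\Lambda.$$

Substituting these bounds into (10) proves the claim with error $\Lambda/N+(2N+1)\delta\Lambda$. Since $N\Lambda=O(k^2)$, this is at most $\eta$ for small $c$. □

**Lemma 6.** *For every bridge and both choices of $(X^\circ,g^\circ)$,*

$$\big|\mathbb E\,\Phi_g(\rho\mathbf 1_{X^\circ})-\mathbb E\,\Phi_{g^\circ}(\rho\mathbf 1_{X^\circ})\big|\le\eta.$$

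*Proof:* Fix the first stage of Lemma 4, the other advertisers, the index $l$ and the mechanism's coins. The run on $g^\circ$ is now determined and does not depend on $Y$. Each of its queries to (8) evaluates $g^\circ$ on one set. By Hoeffding's inequality, that set is atypical with probability at most $e^{-2\gamma^2d}$.

If all these sets are typical, the run on $g$ is identical. The two expectations therefore differ by at most $\Lambda e^{cd}e^{-2\gamma^2d}$. Since $2\le k\le e^{cd}$, this is at most $\eta$ for small $c$. □

The next lemma is the core of the argument. It says that the excellent set $A$ is rarely shown early enough to count.

**Lemma 7.** *In the hard instance, every active advertiser satisfies*

$$\mathbb E\|S\cap A\|\le\frac{\mathbb E\,\varphi(P)+3}{\epsilon W}.$$

*Proof:* For bridge $j$, put

$$u_j=\mathbb E\,\Phi_{g^-}(\rho\mathbf 1_X),\qquad u_{j+1}=\mathbb E\,\Phi_{g^+}(\rho\mathbf 1_{X'}).$$

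These definitions agree for consecutive bridges, and $u_0\ge0$. Since $X\subseteq X'$, Lemmas 5 and 6 give $u_{j+1}\ge u_j-3\eta$ for every bridge.

Let $j$ be the testing bridge of round $r$. Let $z_r$ and $s_r$ be the expectations of $\|S\cap A\|$ and $\varphi(P)$ in the hard instance, given that our advertiser chose round $r$. Apply Lemma 5 to the three moves

$$\rho\mathbf 1_X\to b^*,\qquad b^*\to\rho\mathbf 1_{X'},\qquad b^*\to0.$$

The first two lower no bid, and the second raises each bid on $A$ by $\epsilon\rho$. Using (9) and $\Phi_g(0)=0$, we obtain

$$\begin{aligned}
\mathbb E\,\Phi_g(b^*)&\ge\mathbb E\,\Phi_g(\rho\mathbf 1_X)-\eta,\\
\mathbb E\,\Phi_g(\rho\mathbf 1_{X'})&\ge\mathbb E\,\Phi_g(b^*)+\epsilon\rho z_r-\eta,\\
\mathbb E\,\Phi_g(b^*)&\le\rho s_r+\eta.
\end{aligned}$$

By Lemma 6,

$$u_{j+1}\ge u_j+\epsilon\rho z_r-4\eta\qquad\text{and}\qquad u_j\le\rho s_r+3\eta.$$

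Sum the increments over all bridges before $j$, and use $4\eta J=\rho$. For every round $r$ this yields

$$\epsilon\sum_{r'<r}z_{r'}\le s_r+1.$$

Let $\bar s=\mathbb E\,\varphi(P)$, which is the mean of all $W^2$ numbers $s_r$. Averaging the last inequality over the final $W$ rounds gives

$$\epsilon\sum_{r'\le W^2-W}z_{r'}\le W\bar s+1.$$

Each remaining $z_r$ is at most $\mathbb E\|A\|=2$. The mean of the $z_r$ is therefore at most

$$\frac{\bar s}{\epsilon W}+\frac1{\epsilon W^2}+\frac2W\le\frac{\bar s+3}{\epsilon W}.\qquad\square$$

*Proof of Theorem 2:* We first bound the mechanism's welfare. For an active advertiser, (5) and (9) give

$$H(S)\le\epsilon(1+\varphi(P))+L\|S\cap A\|+\varphi(P\setminus(X\cup A)).$$

The tangent to $1-e^{-t}$ at $t=\ln(1/\rho)$ gives

$$g_a(S)\le\epsilon+(1-\rho+\rho\ln\rho)+\rho H(S).$$

Also $v_a(\pi)/\omega_a\le\rho\,\varphi(X\cup A)$. Together these imply

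$$g_a(S)+\frac{v_a(\pi)}{\omega_a}\le(1-\rho+\rho\ln\rho)+2\epsilon+(\rho+\epsilon)\varphi(P)+L\|S\cap A\|.$$

Multiply by $\omega_a$ and sum over the active advertisers. We have $1-\rho+\rho\ln\rho\ge0$ and $\sum_a\omega_a\le1$. Total attention is one, so $\sum_a\omega_a\varphi(P_a)\le1$. By Lemma 7, the last terms contribute at most $4L/(\epsilon W)\le\epsilon$ in expectation. Hence

$$\mathbb E[f(\pi)+v(\pi)]\le1+\rho\ln\rho+4\epsilon.\tag{11}$$

We next build a comparison list $\pi^*$. For each active advertiser with $|A|\ge h$, fill its block with products of $A$. Put worthless items in all other positions. Since $|A|$ is binomial with mean $2h$, the event $|A|\ge h$ has probability at least $1-\epsilon$ for small $c$.

On this event the advertiser contributes at least $\omega_a\Theta(\chi(1))\ge(1-2\epsilon)\omega_a$ to $f(\pi^*)$. It contributes at least $(1-\epsilon)\rho\,\omega_a$ to $v(\pi^*)$. By (7),

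$$\mathbb E[\alpha f(\pi^*)+\beta v(\pi^*)]\ge(1-\epsilon)(1-2\epsilon)^2(\alpha+\beta\rho)\ge\alpha+\beta\rho-10\epsilon.$$

Together with (2) and (11), this contradicts (3). □

## Extension: Explicitly Given Objectives

A platform may have the code of its objective. Suppose that $f$ is given as a Boolean circuit, and that the mechanism's properties must hold for every circuit that computes an objective. We use the following tools, with security against polynomial-size circuits.

- An *indistinguishability obfuscator* $\mathcal O$ efficiently maps a circuit to a random equivalent circuit. Its outputs on two equivalent circuits of equal size are computationally indistinguishable. See Jain, Lin, and Sahai (2021) for a construction under cryptographic assumptions.
- One-way permutations yield an injective pseudorandom generator $G:\{0,1\}^\ell\to\{0,1\}^{2\ell}$ (Goldreich and Levin 1989).
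- For a fixed prime $\nu$ and $\gamma>0$, there are efficiently encodable codes over $\mathbb F_\nu$ whose length is polynomial in the message length, with the following property. All codewords agreeing with a given word in at least a $1/\nu+\gamma/2$ fraction of coordinates can be listed in polynomial time (Guruswami and Sudan 2000).

Take such a code of length at most $\gamma d/2$, repeat it as often as it fits in $d$ coordinates, and pad the remainder. This gives $\mathrm{Enc}:\{0,1\}^\ell\to\mathbb F_\nu^P$ with $\ell=d^{\Omega(1)}$. Decoding each copy separately finds every message with at least $(1/\nu+\gamma)d$ agreements.

**Theorem 3.** *Assume that indistinguishability obfuscation and one-way permutations exist. Let $\alpha,\beta,c$ be as in Theorem 2, and fix $\zeta\in(0,1)$. For each large $k$, take an attention curve of polynomial bit length whose first $\lceil k^\zeta\rceil$ positions have attention at most $c$. No polynomial-time $(c/k^2)$-truthful mechanism has guarantee $(\alpha,\beta)$ for these curves, even when $f$ is given as a circuit.*

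*Proof:* Use the preceding construction with $d=\lceil k^\zeta\rceil$. All bridge and view functions are rational-valued and have polynomial-size circuits. Pad these circuits, and those below, to a common size. Present each function through a fresh obfuscation, and assemble $f$ by (8).

Lemma 5 holds for each fixed circuit. The query bound was used only in Lemma 6, so it suffices to prove that lemma again. Fix the first stage of Lemma 4, and write $g_Y$ for the function produced by $Y$. We claim that $\mathcal O(g_Y)$, for random $Y$, is indistinguishable from $\mathcal O(g^\circ)$.

Draw $\sigma\in\{0,1\}^\ell$ and $o\in\mathbb F_\nu^P$ uniformly and independently. The set

$$Y(\sigma)=\{i\in Q:o_i=\mathrm{Enc}(\sigma)_i\}$$

has exactly the distribution of $Y$. For $\xi\in\{0,1\}^{2\ell}$, let the circuit $E_{o,\xi}$ act on input $S$ as follows.

1. For each symbol of $\mathbb F_\nu$, list-decode the word that equals $o$ on $S\cap Q$ and equals that symbol elsewhere.
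2. If some decoded message $\sigma'$ has $G(\sigma')=\xi$, return $g_{Y(\sigma')}(S)$. Otherwise return $g^\circ(S)$.

Suppose $\xi=G(\sigma)$. By injectivity, only $\sigma$ can pass the test. If $S$ is typical, both possible answers equal $g_{Y(\sigma)}(S)$. If $S$ is atypical, one of the $\nu$ words agrees with $\mathrm{Enc}(\sigma)$ in at least

$$|S\cap Y(\sigma)|+\frac{d-|S\cap Q|}{\nu}>(1/\nu+\gamma)d$$

coordinates, so $\sigma$ is found. Thus $E_{o,G(\sigma)}$ computes $g_{Y(\sigma)}$ on all inputs.

A uniformly random $\xi$ lies outside the range of $G$ with probability $1-2^{-\ell}$. In that case $E_{o,\xi}$ computes $g^\circ$. We therefore have the indistinguishabilities

$$\mathcal O(g_Y)\approx\mathcal O(E_{o,G(\sigma)})\approx\mathcal O(E_{o,\xi})\approx\mathcal O(g^\circ).$$

The outer steps use obfuscation. The middle step uses pseudorandomness and the independence of $o$ and $\sigma$. This proves the claim.

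Now consider the following efficient test on a circuit. Sample the other advertisers and $l\in[N]$. Run the mechanism with bids $l\rho\mathbf 1_{X^\circ}/N$, and accept with probability $\rho\,\varphi(X^\circ)/\Lambda$. Its advantage is negligible, uniformly over the first stage, because security holds against nonuniform adversaries. Since $\Lambda$ is polynomial in $\ell$, Lemma 6 follows for large $k$. □

## Extension: The Hellinger Objective

The objective (1) has additional structure, and this structure lets a mechanism pass the barrier.

**Proposition 1.** *Let $f$ be given by (1). Suppose that all scores $s_i$ and values $b_i$ lie in $[0,1]$, and that at least $k$ items are unowned. For every attention curve and every $\delta>0$, there is a $\delta$-truthful mechanism, using time and queries polynomial in $n$ and $1/\delta$, with*

$$\mathbb E[f(\pi)+v(\pi)]\ge(1-1/e)\max_{\pi^*}\big(f(\pi^*)+v(\pi^*)\big)-\delta.$$

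*Proof:* We first show that $f+v$ is a nonnegative mixture of indicators $\mathbf 1[U\cap E\ne\emptyset]$. This is clear for the quality term. For $v$, integrate over a threshold on $w_j$. For the calibration term, use

$$\sqrt x=\frac1{2\Gamma(1/2)}\int_0^\infty(1-e^{-tx})\,t^{-3/2}\,dt.$$

If the $\xi_i$ are independent exponentials of mean one, then

$$1-e^{-t\sum_iw(U,i)q_i(g)}=\Pr\big[\exists(i,j)\in U:\ t\,w_jq_i(g)>\xi_i\big].$$

Let $U_x$ contain each pair independently with probability $1-e^{-x_{ij}}$. Each indicator has expectation $1-\exp(-\sum_{(i,j)\in E}x_{ij})$. Hence $\Upsilon(x)=\mathbb E(f+v)(U_x)$ is concave. By submodularity, $\Upsilon(\mathbf 1_{\pi^*})\ge(1-1/e)(f+v)(\pi^*)$.

The partial derivatives of $\Upsilon$ are expected marginal values, which are bounded and can be sampled. Projected stochastic gradient ascent (Nemirovski et al. 2009) therefore maximizes $\Upsilon$ over $\{x\ge0:\sum_ix_{ij}\le1\ \forall j\}$ with expected error at most $\delta$.

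Round $y_{ij}=1-e^{-x_{ij}}$ by position, and complete the result using unowned items. The pairs of any one item are distributed as in $U_x$. Thus advertiser $a$ receives expected value exactly $\mathbb E v_a(U_x)$, and the user receives at least $\mathbb E f(U_x)$. This proves the welfare bound.

Let $\Upsilon_{-a}$ be $\Upsilon$ without the term of advertiser $a$, and let $x^{-a}$ be computed with its bids set to zero. Charge $a$ an unbiased estimate of $\Upsilon_{-a}(x^{-a})-\Upsilon_{-a}(x)$. Its expected utility is $\mathbb E\Upsilon(x)$, evaluated with its true values, minus a term independent of its report. Truthful bidding maximizes this to within $\delta$. □

## Conclusion

We determined the worst-case guarantees of efficient truthful mechanisms that select sponsored and organic items together, for general submodular objectives, multi-product advertisers and sufficiently spread attention. A fixed ad load attains the whole optimal trade-off. The result is asymptotic, and the constants in our construction are very large. Three questions remain.

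1. What is the optimal ratio when each advertiser owns between two and $O(\log k)$ products?
2. What is the optimal trade-off when a few positions receive most of the attention?
3. Can the assumptions of Theorem 3 be replaced by $\mathrm{NP}\not\subseteq\mathrm{P/poly}$?

## Appendix

### Proof of Lemma 1

A nondecreasing concave function of a monotone submodular function is monotone submodular. This shows that monotone submodular functions vanishing on $\emptyset$ are scores. It also shows closure under taking the minimum with a constant.

On $(\epsilon,1)$ we have

$$\chi''(z)=\sum_{l=0}^{L-2}(l+1)(z-\epsilon)^l\le\Big(\sum_{l=0}^{L-1}(z-\epsilon)^l\Big)^2=\chi'(z)^2.$$

The inequality $\chi''\le(\chi')^2$ also holds on the other two pieces. The derivative $\chi'$ is continuous at $\epsilon$ and drops to zero at $1$. Thus $1-e^{-\chi}$ is nondecreasing and concave, and $\chi(\|S\cap A\|)$ is a score.

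For scores $H_1,H_2$, put $G_l=e^{-H_l}$. Fix $i$, and let $\Delta_l(S)=G_l(S)-G_l(S\cup\{i\})$ for sets $S$ not containing $i$. Adding $i$ decreases $G_1G_2$ by

$$\Delta_1(S)\,G_2(S)+G_1(S\cup\{i\})\,\Delta_2(S).$$

All four factors are nonnegative and nonincreasing in $S$. Hence $H_1+H_2$ is a score.

Finally, regard $\Theta(t)$ as a function of $1-e^{-t}$. Its derivative with respect to that variable is

$$e^t\,\Theta'(t)=(1+1/M)\big((1-t/M)_+\,e^{t/M}\big)^M,$$

which is nonnegative and nonincreasing. So $\Theta\circ H$ is a nondecreasing concave function of $1-e^{-H}$. □

### Proof of Lemma 2

All derivatives below are right derivatives. Note that $\mathbb EZ=1+\tau$. Define

$$\theta(t)=\min\Big\{1,\ \frac{1+\tau-\psi_Z(t)}{1-\tau}\Big\}.$$

This function is nonincreasing. It equals $1$ on $[0,2\tau]$, equals $1/2$ at $14/25$, and vanishes from $38/25$ on. The derivative $\psi_Z'$ equals $1$ before $14/25$, then $1/2$ before $38/25$, and then $0$. Therefore $\theta\le\psi_Z'$.

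Put $t=y+\min(x,\tau)$ and $s=\min(x,1)-\min(x,\tau)\in[0,1-\tau]$. Define

$$\Psi(x,y)=\psi_Z(t)+s\,\theta(t).$$

If $y\le\tau$, then $t\le2\tau$, so $\Psi=t+s=\min(x,1)+y$. If $x\le\tau$, then $s=0$ and $t=x+y$. If $y\ge2$, then $\theta(t)=0$ and $\psi_Z(t)=\psi_Z(x+y)=1+\tau$. This proves (2) and (3).

For (1), we compute

$$\partial_y\Psi=\begin{cases}1,&t<2\tau,\\ \psi_Z'(t)\big(1-\frac{s}{1-\tau}\big),&t\ge2\tau,\end{cases}
\qquad
\partial_x\Psi=\begin{cases}\psi_Z'(x+y),&x<\tau,\\ \theta(y+\tau),&\tau\le x<1,\\ 0,&x\ge1.\end{cases}$$

Both are nonnegative. The first is nonincreasing in $s$ and $t$, and hence in $x$ and $y$. The second is nonincreasing in $y$. It is also nonincreasing in $x$, because for $x<\tau$ we have $\psi_Z'(x+y)\ge\psi_Z'(y+\tau)\ge\theta(y+\tau)$. □
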